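# On the existence of optimal controls for a parabolic boundary control problem with blow-up

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study boundary control of the heat equation in a smooth bounded domain of $\mathbb R^n$, with box constraints, a Tikhonov term and $L^2$ tracking of a continuous final target. The boundary nonlinearity is concave and behaves like $-|y|^q$ as $y\to-\infty$, so admissible controls may cause blow-up. For $(n-2)q<n$ we prove that every feasible problem has an optimal control, and that all stationary states obey a common bound. For $(n-2)q>n$ we construct feasible problems with a constant target and no stationary control. The control bounds in these examples are constant if $q=2$, and piecewise constant in time otherwise. In particular, for $b(y)=-y^2$ feasible problems are always solvable if $n\le3$ and can be unsolvable if $n\ge5$. The case $(n-2)q=n$ remains open.

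**AMS subject classification:** 49J20, 49K20, 35B44, 35K61

**Keywords:** optimal control, nonlinear boundary condition, blow-up, final observation, critical exponent

## 1 Introduction

The convergence theory of Lagrange–Newton methods starts from a solution of the optimality system with a bounded state; see Goldberg and Tröltzsch [10] and, for recent results, Casas and Mateos [3]. In [10] the boundary nonlinearity $b$ is non-increasing, which guarantees such a solution. The nonlinear test example of that paper, however, uses $b(y)=-y^2$. Its authors change the sign of $b$ for $y<0$ and observe that the computed states stay positive. Without this change, some admissible controls drive the state to $-\infty$ before the final time. We ask whether the unmodified problem has an optimal control, or whether minimization can push the state into blow-up.

Control problems for explosive equations go back to Lions [12]. The closest earlier work known to us is that of Amann and Quittner [1], who treat interior sources of growth $p$ with final observation in $L^s(\Omega)$ and do not need a box for the controls. Their assumptions include $s>n(p-1)/2$, so that the observed norm is stronger than the scaling invariant one. For nonlinear boundary conditions and irregular data we refer to [2]. For a boundary flux of growth $q$ the invariant norm is that of $L^{n(q-1)}(\Omega)$. With observation in $L^2(\Omega)$, the corresponding restriction would therefore be $q<1+2/n$.

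We show that for bounded targets and bounded controls the dividing exponent is the Sobolev exponent $n/(n-2)$. Below it, the objective may stay bounded near blow-up, but its slope does not. Moving the control towards its upper bound is then a descent direction, and an optimal control exists (Theorem 5.1). The main step compares the linearized state with a time difference of the state, although the control is merely measurable. Above the Sobolev exponent we construct feasible problems on a ball without any stationary control (Theorem 6.1). For $q\ne2$ the lower control bound in these examples depends on time. We do not settle the critical exponent.

Several tools are borrowed from the theory of blow-up. We use the Liouville theorem of Quittner [15], the rescaling method of Poláčik, Quittner and Souplet [14], and a version of the nondegeneracy principle of Giga and Kohn [9]. The counterexample uses threshold solutions as in Ni, Sacks and Tavantzis [13] and the weighted energy of Giga and Kohn [8], cf. Chlebík and Fila [4]. That this energy forces eventual regularity for supercritical interior sources was shown by Chou, Du and Zheng [5] and Souplet [16].

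The problem is to *minimize*

$$J(u)=\frac12\|y(T)-y_T\|^2_{L^2(\Omega)}+\frac\lambda2\|u\|^2_{L^2(\Sigma)} \tag{1.1}$$

subject to

$$y_t=\Delta y\ \text{ in }Q,\qquad y(0)=y_0\ \text{ in }\Omega,\qquad \partial_ny=b(y)+u\ \text{ on }\Sigma, \tag{1.2}$$

$$u\in U_{ad}=\{u\in L^\infty(\Sigma)\mid u_a\le u\le u_b\}. \tag{1.3}$$

Here $\Omega\subset\mathbb R^n$ is a bounded domain with smooth boundary $\Gamma$, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$. The data are $\lambda\ge0$, $y_0,y_T\in C(\overline\Omega)$ and $u_a\le u_b$ in $L^\infty(\Sigma)$. Throughout we assume:

**(A)** $b\in C^2(\mathbb R)$ is concave, and for some $q>1$ the quotient $b''(y)/|y|^{q-2}$ has a finite negative limit as $y\to-\infty$.

We put $\beta=1/(q-1)$. A control $u\in U_{ad}$ is *feasible* if (1.2) has a weak solution $y(u)\in Y=W(0,T)\cap C(\overline Q)$. The functional $J$ is minimized over the set $U_f$ of feasible controls. We call $u\in U_f$ *stationary* if $J'(u)(u'-u)\ge0$ for all $u'\in U_{ad}$. This is the first order optimality system of [10].

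## 2 The state equation

Fix $\kappa\ge0$ and let $N(t,x,\xi)$ be the heat kernel for the boundary operator $\partial_n+\kappa$. A solution of the heat equation with $\partial_n\psi+\kappa\psi=h$ satisfies $\psi(t)=S(t)\psi(0)+(Gh)(t)$, where $S$ is the semigroup with kernel $N$ and

$$(Gh)(t,x)=\int_0^t\int_\Gamma N(t-s,x,\xi)\,h(s,\xi)\,dS(\xi)\,ds .$$

The kernel is symmetric, and $c\le S(t)1\le1$. For $0<t\le T$ we have the classical estimates

$$c\,t^{-n/2}e^{-C|x-\xi|^2/t}\le N\le C\,t^{-n/2}e^{-|x-\xi|^2/(5t)}, \tag{2.1}$$

$$\sqrt t\,|\nabla_xN|+t\,|\partial_tN|\le C\,t^{-n/2}e^{-c|x-\xi|^2/t}, \tag{2.2}$$

see [6], [7], [11]. For $\kappa>0$ the lower bound follows from the Neumann case by Duhamel's formula and chaining. Integration of these Gaussians over $\Gamma$ gives at most $Ct^{-1/2}$. Consequently, for $t'\le t$,

$$|Gh(t,x)-Gh(t',x')|\le C\|h\|_{L^\infty((0,t)\times\Gamma)}\big(|t-t'|^{1/2}+t^{1/4}|x-x'|^{1/2}\big). \tag{2.3}$$

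If $|\psi|\le H$ and $|h|\le H/\rho$ on $[t-\rho^2,t]$, it follows that for $s,s'\in[t-\rho^2/2,t]$

$$|\psi(s,x)-\psi(s',x')|\le CH\big(|s-s'|^{1/2}\rho^{-1}+|x-x'|^{1/2}\rho^{-1/2}\big). \tag{2.4}$$

Given a centre $x_1\in\overline\Omega$, put $\|\psi\|_\rho=\sup_x|\psi(x)|e^{-|x-x_1|/\rho}$ for functions on $\overline\Omega$ or on $\Gamma$. For $\sqrt t\le K\rho$, (2.1) gives

$$\|S(t)\psi\|_\rho\le C_K\|\psi\|_\rho,\qquad \Big\|\int_\Gamma N(t,\cdot,\xi)\psi(\xi)\,dS\Big\|_\rho\le C_Kt^{-1/2}\|\psi\|_\rho . \tag{2.5}$$

**Lemma 2.1** *Let $\psi$ be a bounded solution of the heat equation on $[s,s']$ with $\partial_n\psi+\kappa\psi=V\psi+h$. Suppose that $s'-s\le\sigma^2$, $\sigma\le K\rho$ and $|V|\le K/\sigma$. Then on $[s,s']$*

$$\|\psi(t)\|_\rho\le C_K\big(\|\psi(s)\|_\rho+\sigma\sup_{[s,s']}\|h\|_\rho\big).$$

*Proof:* By (2.5), the term $V\psi$ can be absorbed on intervals of length $c_K\sigma^2$. The number of such intervals needed depends only on $K$. □

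We use the following standard facts on (1.2).

**Lemma 2.2** *(i) If $|y_0|,|u|\le R$, then (1.2) has a unique solution, bounded by $R+1$, on a time interval that depends only on $R$, $b$ and $\Omega$.*

*(ii) Let $n+1<s<\infty$. The pairs $(y_0,u)\in C(\overline\Omega)\times L^s(\Sigma)$ with a solution in $Y$ form an open set. On this set the solution is a $C^1$ function of the data.*

*(iii) If a pair belongs to this set, then so does every larger pair, and its solution is larger.*

Parts (i) and (ii) follow from the contraction principle and the implicit function theorem. In (iii), the comparison principle gives a lower bound for the new solution, and $b(y)\le b(0)+b'(0)y$ gives an upper bound. By (ii), every local minimizer is stationary. By (iii), $U_f\neq\emptyset$ holds if and only if $u_b\in U_f$.

**Theorem 2.1** (Quittner [15], Theorem 1) *Let $q>1$ and $(n-2)q<n$. The heat equation in a half-space of $\mathbb R^n$ with the boundary condition $\partial_nz=z^q$ has no positive bounded classical solution defined for all $t\in\mathbb R$.*

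We write $g^\delta(s)=g(s-\delta)$, and $[g]$ denotes the Hölder seminorm of exponent $1/2$ in time.

**Lemma 2.3** *Let $0<\varepsilon<1/2$ and let $I$ be an interval of length at most $\tau$. For functions $k$ on $I$ and $g$ on $I+[-\delta,0]$,*

$$\Big|\int_Ik\,(g-g^\delta)\,ds\Big|\le C_\varepsilon\,\delta^{1-\varepsilon}\tau^{1/2+\varepsilon}\,[g]\,\big(\sup|k|+\tau^{1/2}[k]\big).$$

*Proof:* The integral equals $\int_Ik\,dP$ with $P(s)=\int_{s-\delta}^sg$. We have

$$|P(s)-P(s')|\le[g]\min\big(\delta|s-s'|^{1/2},\delta^{1/2}|s-s'|\big)\le[g]\,\delta^{1-\varepsilon}|s-s'|^{1/2+\varepsilon}.$$

Young's inequality [17] states that $|\int_I(k-k(s_0))\,dP|$, with $s_0\in I$, is at most $C_\varepsilon\tau^{1+\varepsilon}[k]$ times the Hölder seminorm of $P$ of exponent $1/2+\varepsilon$. The assertion follows. □

## 3 States close to blow-up

In Sections 3–5 we assume $(n-2)q<n$ and $U_f\ne\emptyset$. The constants $c,C>0$ may depend on the data, but never on $u\in U_f$. Put

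$$k_0=1+\max_{\overline Q}y(u_b),\qquad z=k_0-y(u),\qquad v=\|u_b\|_{L^\infty(\Sigma)}-u .$$

Then $z\ge1$, $0\le v\le C$, and

$$z_t=\Delta z,\qquad \partial_nz+\kappa z=f(z)+v, \tag{3.1}$$

where $f(s)=\kappa s-b(k_0-s)-\|u_b\|_{L^\infty(\Sigma)}$. By (A) we can fix $\kappa$ so large that for $s\ge1$

$$cs^q\le f(s)\le Cs^q,\qquad 0\le f'(s)\le Cs^{q-1},\qquad 0\le f''(s)\le Cs^{q-2}. \tag{3.2}$$

Moreover, $f(s)/s^q\to a>0$ and $sf'(s)/f(s)\to q$ as $s\to\infty$.

**Lemma 3.1** *For all $u\in U_f$ we have $z(t,x)\le C(T-t)^{-\beta/2}$.*

*Proof:* Suppose not. Then there are states $z_j$ and times $t_j$ with $m_j(t_j)(T-t_j)^{\beta/2}\to\infty$, where $m_j(t)$ is the maximum of $z_j$ over $[0,t]\times\overline\Omega$. Choose $L_j\to\infty$ with

$$L_j\sum_{i\ge0}\big(2^im_j(t_j)\big)^{-2/\beta}<T-t_j .$$

Start at the first time $s$ with $m_j(s)=m_j(t_j)$. If $m_j$ doubles within the next $L_jm_j(s)^{-2/\beta}$ units of time, move $s$ to the first doubling time and repeat. Since $z_j$ is bounded, this stops at some time $s_j$. With $M_j=m_j(s_j)\to\infty$ and $r_j=M_j^{-1/\beta}$ we obtain

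$$z_j\le2M_j\quad\text{on }[0,s_j+L_jr_j^2]\subset[0,T].$$

The maximum principle gives $x_j\in\Gamma$ with $z_j(s_j,x_j)=M_j$. Lemma 2.2(i) gives $s_j\ge c$.

The functions $\tilde z_j(t,x)=M_j^{-1}z_j(s_j+r_j^2t,\,x_j+r_jx)$ are bounded by $2$, and they are equicontinuous by (2.4). They satisfy $\partial_n\tilde z_j=a\tilde z_j^q+o(1)$ uniformly. A subsequence therefore converges locally to a bounded nonnegative weak solution in a half-space, defined for all times and equal to $1$ at the origin. It is classical by parabolic regularity, and positive by the strong maximum principle and uniqueness. A constant multiple of it contradicts Theorem 2.1. □

The next lemma shows that a large value of $z$ spreads and persists until the final time.

**Lemma 3.2** *There are $\rho_0,c_1,C_1>0$ with the following property. If $0<\rho\le\rho_0$ and $z(t_1,x_1)\ge C_1\rho^{-\beta}$, then $t_1\ge T-\rho^2$ and*

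$$z(t,x)\ge c_1\rho^{-\beta}\qquad\text{for } T-\rho^2/2\le t\le T,\quad|x-x_1|\le\rho .$$

*Proof:* Take $\rho_0=\min(1,\sqrt{T/2})$. For large $C_1$ the first claim follows from Lemma 3.1. We use weighted norms with centre $x_1$. Let $C_*\ge1$ be the constant in (2.5) for $K=1$, and fix $0<\theta\le\min\big(1/q,\frac12(2C_*)^{-q}\big)$. Then $2C_*\theta^\beta\le1$. Put

$$\rho_j=\theta^j\rho,\qquad s_j=T-\rho_j^2,\qquad a_j=\rho_j^\beta\|z(s_j)\|_{\rho_j}.$$

On $[s_j,s_{j+1}]$ we have $(f(z)+v)/z\le C/\rho_j$ by Lemma 3.1. Lemma 2.1 gives $\|z(t)\|_{\rho_j}\le Ca_j\rho_j^{-\beta}$ there. Taking the power $q$, we find

$$\|f(z(t))+v(t)\|_{\rho_j/q}\le Ca_j^q\rho_j^{-\beta-1}\qquad\text{on }[s_j,s_{j+1}]. \tag{3.3}$$

Since $\rho_{j+1}\le\rho_j/q$, the representation formula and (2.5) yield

$$a_{j+1}\le\theta^\beta(C_*a_j+Ca_j^q).$$

Choose $\eta>0$ with $C\eta^{q-1}\le C_*$. If $a_0\le\eta$, then $a_j\le(2C_*\theta^\beta)^j\eta$ for all $j$. We now use the representation formula from time $s_0$ and insert (3.3) on each subinterval. For $t\ge s_0$ this gives

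$$z(t,x_1)\le C_*\eta\rho^{-\beta}+C\sum_ja_j^q\rho_j^{-\beta}\le C\rho^{-\beta}\sum_j\big((2C_*)^q\theta\big)^j\le C\rho^{-\beta}.$$

For large $C_1$ this contradicts the hypothesis.

Hence $a_0>\eta$, and there is a point $x_2$ with $z(s_0,x_2)>\eta\rho^{-\beta}e^{|x_2-x_1|/\rho}$. Lemma 3.1 forces $|x_2-x_1|\le C\rho$. By (2.4) we have $z(s_0,x)\ge\eta\rho^{-\beta}/2$ for $|x-x_2|\le c\rho$. The assertion follows from $z(t)\ge S(t-s_0)z(s_0)$ and the lower bound in (2.1). □

From now on, let $M=\max_{\overline Q}z$, and let $x_0$ be the spatial position of a maximum point. Put

$$r=M^{-1/\beta},\qquad \ell(t)=(T-t+r^2)^{1/2}.$$

**Corollary 3.1** *On $\overline Q$ we have*

$$S(T-t)z(T)\ge c\,z(t), \tag{3.4}$$

$$c\,(\ell(t)+|x-x_0|)^{-\beta}\le z(t,x)\le C\ell(t)^{-\beta}. \tag{3.5}$$

*Proof:* If $z(t,x)=C_1\rho^{-\beta}$ with $\rho\le\rho_0$, then $z(T)\ge c_1\rho^{-\beta}$ within the distance $\rho\ge\sqrt{T-t}$ from $x$. Hence (2.1) gives (3.4). At all other points (3.4) follows from $z(T)\ge1$.

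The upper bound in (3.5) combines Lemma 3.1 with $z\le M$. For the lower bound, apply Lemma 3.2 at the maximum point with $\rho=\max(2,C_1^{1/\beta})(\ell(t)+|x-x_0|)$. If this number exceeds $\rho_0$, use $z\ge1$ instead. □

## 4 Growth of the linearized state

Let $w$ be the derivative of $y(u)$ in the direction $u_b-u$. With $V=f'(z)\ge0$ we have

$$w=G(Vw+u_b-u)\ge0 .$$

**Lemma 4.1** *For all $u\in U_f$,*

$$J'(u)(u_b-u)\le C-\frac12\int_\Omega z(T)w(T)\,dx .$$

*Proof:* Let $K\ge0$ be an upper bound for $k_0-y_T$. Then

$$J'(u)(u_b-u)\le C-\int_\Omega(z(T)-K)\,w(T)\,dx. \tag{4.1}$$

Put $h=Vw+u_b-u\ge0$. By the symmetry of $N$ and (3.4),

$$\int_\Omega(z(T)-2K-1)\,w(T)\,dx\ge\int_\Sigma h\,(cz-2K-1)\,dS\,dt\ge-C-C\int_\Sigma w\,dS\,dt .$$

The last step uses that $V$ is bounded wherever $cz<2K+1$.

On $[0,T-\tau]$ we have $w\le C_\tau$ by Lemma 3.1. Since $w=Gh$ and $S(t)1\ge c$,

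$$\int_{T-\tau}^T\int_\Gamma w\,dS\,dt\le C\sqrt\tau\int_\Sigma h\,dS\,dt\le C\sqrt\tau\int_\Omega w(T)\,dx .$$

A small fixed $\tau$ gives $\int_\Omega(z(T)-2K)w(T)\,dx\ge-C$. Together with (4.1) this proves the lemma. □

It remains to estimate $w(T)$ from below when $M$ is large. By Lemma 2.2(ii), $M$ stays bounded when $u\in U_{ad}$ is close to $u_b$ in $L^1(\Sigma)$. Hence there is a fixed $\tau_0\in(0,T/4]$ such that, for all large $M$,

$$\int_0^{T-2\tau_0}\int_\Gamma(u_b-u)\,dS\,dt\ge c .$$

With $t_0=T-\tau_0$, (2.1) then gives $w(t_0)\ge c$ on $\overline\Omega$. For the rest of this section $M$ is assumed to be this large.

Let $\chi$ be the characteristic function of $(t_0,T)$, and define $\Phi h$ by

$$\Phi h=G\big(\chi(V\Phi h+h)\big).$$

The operator $\Phi$ is linear and order preserving. We put $m=\max(1,q-1)<q$ and $\mu=\beta m=\max(\beta,1)$.

**Lemma 4.2** *On $[t_0,T]\times\overline\Omega$ we have $\Phi(z^{q-1+m})\le Cw$.*

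*Proof:* Let $w_1$ solve the homogeneous linearized problem with $w_1(t_0)=1$. Then $w_1\le Cw$, and

$$w_1=S(\cdot-t_0)1+\Phi\big(VS(\cdot-t_0)1\big),\qquad \Phi1=G\chi+\Phi(VG\chi).$$

As $G\chi\le C\le C'S(\cdot-t_0)1$, it follows that $\Phi1\le Cw_1$.

The function $z^m$ is a subsolution of the heat equation. Since $m<q$, on the boundary we have

$$(\partial_n+\kappa-V)z^m=z^{m-1}\big(mf(z)-zf'(z)+mv-(m-1)\kappa z\big)\le C-cz^{q-1+m}.$$

Also $z(t_0)\le C$. Comparison gives $0\le z^m\le Cw_1+C\Phi1-c\,\Phi(z^{q-1+m})$. □

If $u$ were independent of time, $z_t$ would solve the homogeneous linearized problem. For measurable controls we have the following substitute.

**Lemma 4.3** *Let $0<\varepsilon<1/2$ and $0<\delta\le T/8$. On $[t_0,T]\times\overline\Omega$,*

$$z-z^\delta\le C\delta^{1/2}+C_\varepsilon\delta^{1-\varepsilon}\big(\ell^{-\mu}+\Phi(V\ell^{-\mu})\big).$$

*Proof:* Write $z=g+GF$, where $g(t)=S(t)z(0)+(Gv)(t)$, and $F=f(z)$ is extended by zero to negative times. By (2.2) and (2.3), $[g]\le C$ on $[T/4,T]$. By (2.3) and (3.5), $[z]\le C\ell(s)^{-\beta-1}$ on $[T/4,s]$. Thus (3.2) gives

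$$V\le C\ell(s)^{-\mu},\qquad [V]\le C\ell(s)^{-\mu-1}\qquad\text{on }[T/4,s]. \tag{4.2}$$

Moreover, $F\le C$ on $[0,t_0]$ and $[F]\le C$ on $[T/4,t_0]$.

Put $d=G(F-F^\delta)$, so that $z-z^\delta=d+g-g^\delta$. Convexity of $f$ gives $F-F^\delta\le V(d+g-g^\delta)$ for $t\ge t_0$. Hence $d\le\psi+G(\chi Vd)$, where

$$\psi=G\big((1-\chi)(F-F^\delta)+\chi V(g-g^\delta)\big).$$

Iterating this Volterra inequality, we get $d\le\psi+\Phi(V|\psi|)$. It therefore suffices to show

$$|\psi(t,x)|\le C_\varepsilon\delta^{1-\varepsilon}\ell(t)^{-\mu}\qquad\text{for }t\ge t_0. \tag{4.3}$$

We split the time integral defining $\psi$ into three parts. First consider

$$I_\tau=\{s\in[t_0,t]\mid\tau\le t-s\le2\tau\},\qquad\tau=2^{-j}T,$$

and put $k(s)=N(t-s,x,\xi)V(s,\xi)$. Since $\ell(t-\tau)\ge\max(\ell(t),\sqrt\tau)$, the estimates (2.1), (2.2) and (4.2) give on $I_\tau$

$$\sup|k|+\tau^{1/2}[k]\le C\tau^{-n/2}e^{-c|x-\xi|^2/\tau}\ell(t)^{-\mu}.$$

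Apply Lemma 2.3 and integrate over $\xi\in\Gamma$. The contribution of $I_\tau$ is at most $C_\varepsilon\delta^{1-\varepsilon}\tau^\varepsilon\ell(t)^{-\mu}$, and these contributions are summable.

The interval $[T/2,t_0]$ is treated in the same way, with $1$ and $F$ in place of $V$ and $g$. On $[0,T/2]$ the kernel and its time derivative are bounded. Moving the shift from $F$ to the kernel shows that this part is $O(\delta)$. This proves (4.3). □

**Lemma 4.4** *Let $0<\gamma<n-(n-2)q$. If $M$ is sufficiently large, then*

$$\int_\Omega z(T)w(T)\,dx\ge c\,M^\gamma .$$

*Proof:* Fix a small $\varepsilon>0$. We first show that

$$\Phi(V\ell^{-\mu})(T,x)\le Cr^{-\varepsilon\mu}w(T,x)+C\qquad\text{for }|x-x_0|\le r. \tag{4.4}$$

On the part of $\Sigma$ where $|\xi-x_0|\le r^{-\varepsilon}\ell(s)$, (3.5) gives $V\ell^{-\mu}\le Cr^{-\varepsilon\mu}z^{q-1+m}$. By Lemma 4.2, this part accounts for the first term in (4.4).

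Split the remaining source along the intervals

$$I_j=\{s\in[t_0,T]\mid 2^jr\le\ell(s)<2^{j+1}r\}.$$

There are $O(\log(1/r))$ of them. In the weighted norm with centre $x_0$ and $\rho=2^jr$, the source on $I_j$ is at most $r^{-C}\exp(-r^{-\varepsilon})$. Lemma 2.1 applies with this $\rho$ successively on $I_j,I_{j-1},\dots,I_0$, with $\sigma=2^{i+1}r$ on $I_i$ and a fixed $K$. The total amplification is at most $C^{j+1}\le r^{-C}$. For $|x-x_0|\le r$, the sum of all these contributions is at most $r^{-C}\exp(-r^{-\varepsilon})\le C$. This proves (4.4).

By (3.5), $z(T,x)\ge c_2r^{-\beta}$ for $|x-x_0|\le r$. Take $\delta=Lr^2$, with $L$ fixed so large that Lemma 3.1 gives $z(T-\delta)\le c_2r^{-\beta}/2$. For these $x$, Lemma 4.3 and (4.4) yield

$$\frac{c_2}2\,r^{-\beta}\le C+Cr^{2-2\varepsilon-\mu}+Cr^{2-(2+\mu)\varepsilon}\,w(T,x).$$

Since $\mu\le\beta+1$, the first two terms on the right are $o(r^{-\beta})$ as $r\to0$. Therefore

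$$\int_\Omega z(T)w(T)\,dx\ge c\,r^{\,n-2\beta-2+(2+\mu)\varepsilon}=c\,M^{\,n-(n-2)q-(q-1)(2+\mu)\varepsilon}.$$

For small $\varepsilon$ the exponent exceeds $\gamma$. □

## 5 Existence of optimal controls

**Theorem 5.1** *Assume (A), $(n-2)q<n$ and $U_f\ne\emptyset$. For each $0<\gamma<n-(n-2)q$ there are $c,C>0$ such that*

$$J'(u)(u_b-u)\le C-c\,\|y(u)\|_{C(\overline Q)}^{\gamma}\qquad\forall u\in U_f. \tag{5.1}$$

*The states of all stationary controls are uniformly bounded, and problem (1.1)–(1.3) has an optimal control.*

*Proof:* The numbers $M$ and $\|y(u)\|_{C(\overline Q)}$ differ by at most $|k_0|$. Hence (5.1) follows from Lemmas 4.1 and 4.4. Choose $R>\|y(u_b)\|_{C(\overline Q)}$ with $cR^\gamma>C$, and let

$$U_R=\{u\in U_f\mid\|y(u)\|_{C(\overline Q)}\le R\}.$$

By (5.1), every stationary control belongs to $U_R$.

Let $u\in U_f\setminus U_R$. The controls $u_\theta=u+\theta(u_b-u)$, $0\le\theta\le1$, are feasible by Lemma 2.2(iii). Until this path enters $U_R$, we have

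$$\frac d{d\theta}J(u_\theta)=\frac{J'(u_\theta)(u_b-u_\theta)}{1-\theta}<0 .$$

Thus $J$ has the same infimum on $U_f$ and on $U_R$.

Take a minimizing sequence in $U_R$. Its boundary fluxes are bounded, so by (2.3) its states are precompact in $C(\overline Q)$. Along a subsequence the states converge uniformly and the controls converge weakly$^*$. The limit solves (1.2), and it is optimal by lower semicontinuity. □

**Remark 5.1** The theorem is not a consequence of coercivity. Lemma 3.1 and (2.1) give, with $D=\operatorname{dist}(x,\Gamma)$,

$$z(T,x)\le C+C\int_0^Ts^{-1-\beta/2}e^{-cD^2/s}\,ds\le CD^{-\beta}.$$

For $n\le2$ and $q>3$ this bound is square integrable, so $J$ is bounded on all of $U_f$. Yet the feasible states are not uniformly bounded if $U_f\ne U_{ad}$. Otherwise $U_f$ would be both open and closed in $U_{ad}$.

## 6 Nonexistence above the critical exponent

We now construct a problem in which admissible controls can cause blow-up, while all feasible final states obey a common bound.

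In this section $\Omega$ is the unit ball, $n\ge3$, $\kappa=0$ and $T\le1$. The constants do not depend on $T$. Put

$$\varrho=\tfrac12(1-|x|^2),\qquad L=1+|\log\varrho|,\qquad\Lambda=T^{-n-\beta}.$$

For $x_0\in\Gamma$ and $t_*\in[T/2,T]$ we define

$$\tau=t_*-t,\qquad\Theta(t,x)=\tau^{-n/2}\exp\Big(-\frac{(1+\varrho)|x-x_0|^2}{4\tau}\Big).$$

The factor $1+\varrho$ ensures $\partial_n\Theta=0$ on $\Gamma$.

**Lemma 6.1** *Let $K>0$, let $T$ be sufficiently small depending on $n,q,K$, and let $0<t_0\le T/4$. Suppose that $\omega>0$ is smooth on $[t_0,T]\times\overline\Omega$ and satisfies*

$$\omega_t-\Delta\omega=\Psi,\qquad\partial_n\omega=\omega^q,\qquad|\Psi|\le K(|\nabla\omega|+L\omega),$$

$$\|\omega(t_0)-1\|_{H^1(\Omega)}\le T^{n/4},\qquad\omega(T)\le K\Lambda .$$

*Then $\int_\Omega\omega^2\Theta\,dx\le C(T/\tau)^\beta$ for $t_0\le t<t_*$, with $C=C(n,q,K)$.*

*Proof:* Define

$$A=\int_\Omega|\nabla\omega|^2\Theta,\qquad B=\int_\Gamma\omega^{q+1}\Theta,\qquad I=\int_\Omega\omega^2\Theta,$$

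and let $A_0,B_0,I_0$ be the same integrals without weight. For any weight $\phi$ put

$$\mathcal E[\phi]=\frac12\int_\Omega|\nabla\omega|^2\phi-\frac1{q+1}\int_\Gamma\omega^{q+1}\phi .$$

Since $L\in L^n(\Omega)$, the Sobolev inequality gives

$$\|L\phi\|_{L^2(\Omega)}\le C\|\phi\|_{H^1(\Omega)}. \tag{6.1}$$

*Step 1: unweighted estimates.* Using (6.1), we have

$$\mathcal E[1]'=-\int_\Omega(\Delta\omega+\Psi)\Delta\omega\le C(A_0+I_0),$$

$$I_0'=2(B_0-A_0)+2\int_\Omega\omega\Psi\ge c(A_0+B_0)-(q+3)\mathcal E[1]-CI_0 .$$

Let $H=\sup I_0+\int_{t_0}^T(A_0+B_0)\,dt$. The first inequality gives $\mathcal E[1]\le1+CH$. Integrating the second from $t$ to $T$ gives $H\le C\Lambda^2+CT(1+H)$. Hence $H\le C\Lambda^2$ for small $T$. The function $R=\tau^{2n+3\beta+1}(A_0+B_0+I_0)$ therefore satisfies

$$\int_{t_0}^{t_*}\tau^{-1}R\,dt\le CT^\beta. \tag{6.2}$$

*Step 2: the weighted identities.* The field $X=-\nabla\log\Theta$ is tangent to $\Gamma$. Put $Z=\Delta\omega-X\cdot\nabla\omega$, and let $\nu$ be the unit normal. Integration by parts gives

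$$\int_\Omega\omega Z\Theta=B-A,\qquad\mathcal E[\Theta]'=-\int_\Omega\omega_tZ\Theta+\mathcal E[\Theta_t],$$

$$I'=2(B-A)+2\int_\Omega\omega\Psi\Theta+\int_\Omega\omega^2(\Theta_t+\Delta\Theta). \tag{6.3}$$

Next multiply $\Delta\omega$ by $\Theta X\cdot\nabla\omega$, and integrate by parts in $\Omega$ and along $\Gamma$. This yields the Pohozaev identity

$$0=\int_\Omega Z(X\cdot\nabla\omega)\Theta+\int_\Omega\nabla X(\nabla\omega,\nabla\omega)\Theta-\frac1{q+1}\int_\Gamma\omega^{q+1}\nabla X(\nu,\nu)\Theta+\mathcal E[\Delta\Theta].$$

With $P=|x-x_0|/\tau+|x-x_0|^3/\tau^2$, direct computation shows

$$\Big|\nabla X-\frac{\mathrm{Id}}{2\tau}\Big|\le CP,\qquad|\Theta_t+\Delta\Theta|\le CP\Theta .$$

Define

$$i=\tau^\beta I,\qquad e=\tau^{\beta+1}(A+B)+i,\qquad E=\tau^{\beta+1}\mathcal E[\Theta]+\frac\beta4\,i .$$

Add the Pohozaev identity to the formula for $\mathcal E[\Theta]'$, and use (6.3) together with $(\beta+\frac12)/(q+1)=\beta/2$. With $Z_1=Z-\beta\omega/(2\tau)$ we obtain

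$$E'=-\tau^{\beta+1}\int_\Omega(Z_1^2+\Psi Z_1)\Theta+\mathrm{err}.$$

Here $|\mathrm{err}|$ is at most a constant times $e$, formed with $P\Theta$ in place of $\Theta$.

*Step 3: the error terms.* For $|x-x_0|\le\tau^{2/5}$ we have $P\le2\tau^{-4/5}$ and $|X|^2\le C\tau^{-6/5}$. Elsewhere $\Theta$ is bounded by a constant times any power of $\tau$. Thus $|\mathrm{err}|\le C\tau^{-4/5}e+CR$. Applying (6.1) to $\omega\sqrt\Theta$, we also find

$$\tau^{\beta+1}\int_\Omega\Psi^2\Theta\le C\tau^{-1/5}e+CR,\qquad\tau^{\beta+1}\Big|\int_\Omega\omega\Psi\Theta\Big|\le C\tau^{3/10}e+CR .$$

Furthermore, $2\tau^{\beta+1}(B-A)-\beta i+(q+3)E\ge ce$, because $q>1$. For small $T$ we conclude

$$E'\le C\tau^{-4/5}e+CR,\qquad c\,e\le\tau i'+(q+3)E+CR. \tag{6.4}$$

Let $E^*=\max(0,\sup E)$ and $i^*=\sup i$ on $[t_0,t_*)$. Both are finite, since $\omega$ is smooth. The second inequality in (6.4) implies $(\tau^ci)'\ge-C\tau^{c-1}(E^*+R)$. Integration up to $t_*$ and (6.2) give

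$$i^*\le CE^*+CT^\beta .$$

Now insert the second inequality of (6.4) into the first, and integrate the term $\tau^{1/5}i'$ by parts. The hypothesis at $t_0$ gives $E(t_0)\le CT^\beta$, so

$$E^*\le CT^\beta+CT^{1/5}(i^*+E^*).$$

For small $T$ the last two estimates yield $i^*\le CT^\beta$. □

**Lemma 6.2** *Let $T$ be sufficiently small depending on $n,q$, and let $0<t_0\le T/4$. Let $z\in Y$, $z\ge1$, solve the heat equation with $\partial_nz=z^q+v$ and $\|z(t_0)-1\|_{H^1(\Omega)}\le T^{n/4}$. Suppose that $v$ is smooth, $0\le v\le1$, and $v$ vanishes near $t=t_0$. If $q\ne2$, suppose also that $v=0$ for $t\ge t_0$. Then $z(T)\le\Lambda$ implies $z(T)\le\Lambda/2$.*

*Proof:* For $q\ne2$, Lemma 6.1 applies to $\omega=z$.

For $q=2$ we first remove the control from the boundary condition. Let $g=G(\chi_{(t_0,T)}v)$. Then $0\le g\le C$, and $|\nabla g|\le CL$ by (2.2). On $[t_0,T]$ put

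$$z_1=z-g\ge1,\qquad h=2gz_1+g^2,\qquad\omega=z_1+\varrho h .$$

On $\Gamma$ we have $\partial_n\omega=z^2-h=\omega^2$. In the interior,

$$\omega_t-\Delta\omega=nh+2x\cdot\nabla h-\varrho\,\big(4\nabla g\cdot\nabla z_1+2|\nabla g|^2\big).$$

Since $\varrho L^2\le C$, we have $|\nabla z_1|\le|\nabla\omega|+C\omega$, and the right-hand side is bounded by $C(|\nabla\omega|+L\omega)$. Also $\omega(t_0)=z(t_0)$ and $cz\le\omega\le Cz$. Hence Lemma 6.1 applies again.

In both cases $\int_\Omega z^2\Theta\,dx\le C(T/\tau)^\beta$. By (2.1) and $1+\varrho\le3/2$, the integral $\int_\Omega N(\tau,x_0,\cdot)^2\Theta^{-1}dx$ is bounded. Let $\bar z(t)=\max_\Gamma z(t,\cdot)$. The representation formula and the Cauchy–Schwarz inequality give, for $t\ge T/2$ and $\sigma^2\le T/4$,

$$\bar z(t)\le CT^{\beta/2}\sigma^{-\beta}+C\sigma\max_{[t-\sigma^2,t]}\bar z^{\,q}. \tag{6.5}$$

Suppose that the maximum of $(t-T/2)^{\beta/2}\bar z(t)$ over $[T/2,T]$ is at least $1$, and let it be attained at $\hat t$. Take $\sigma=\vartheta\bar z(\hat t)^{-1/\beta}$ with $\vartheta\le1/2$. Then $\sigma^2\le(\hat t-T/2)/4$, so $\bar z\le C\bar z(\hat t)$ on $[\hat t-\sigma^2,\hat t]$. Now (6.5) gives

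$$1\le CT^{\beta/2}\vartheta^{-\beta}+C\vartheta .$$

This is false if first $\vartheta$ and then $T$ is chosen small. Therefore $\bar z\le CT^{-\beta/2}$ on $[3T/4,T]$.

By the lower bound in (2.1),

$$\int_\Sigma(z^q+v)\,dS\,dt\le C\int_\Gamma z(T)\,dS\le CT^{-\beta/2}.$$

Hence $\|z(3T/4)\|_{L^1(\Omega)}\le CT^{-\beta/2}$. The representation formula from time $3T/4$ gives $z(T)\le CT^{-(n+\beta)/2}$, which is at most $\Lambda/2$ for small $T$. □

**Theorem 6.1** *Let $\Omega$ be the unit ball, $(n-2)q>n$ and $\lambda\ge0$. Let $b$ satisfy (A) and $b(y)=-|y|^q$ for $y\le-1$. For every sufficiently small $T$ there are $y_0\in C^\infty(\overline\Omega)$, a constant $y_T$ and $t_1\in(0,T]$ with the following property. For the bounds*

$$u_a=-\chi_{(0,t_1)},\qquad u_b=0,$$

*the set $U_f$ is nonempty and contains no stationary control. In particular, $J$ has no local or global minimizer. If $q=2$, one can take $t_1=T$, so that the bounds are constant.*

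*Proof:* We write $z=-y$ and $v=-u$. For $0\le\zeta\in C_c^\infty(\Omega)$, $0\le\theta\le1$ and $0\le v\le1$, let $z_{\theta,v}$ be the solution with initial value $1+\theta\zeta$. By comparison $z_{\theta,v}\ge1$, so its boundary condition is $\partial_nz=z^q+v$. We say that it *survives* if it belongs to $Y$.

*Step 1: blow-up from data of small energy.* Fix $x_0\in\Gamma$. Let $\zeta$ be a rescaled bump function of height $H\sigma^{-\beta}$, supported in the ball of radius $\sigma$ around $(1-2\sigma)x_0$. Let $\underline z(t)$ be the minimum of $z_{1,0}(t,\cdot)$ over $\{x\in\Gamma\mid|x-x_0|\le\sigma\}$. For $\sigma^2\le t\le2\sigma^2$, (2.1) gives

$$\underline z(t)\ge cH\sigma^{-\beta}+c\sigma^{-1}\int_{\sigma^2}^t\underline z(s)^q\,ds .$$

For a large $H$, independent of $\sigma$, this forces blow-up before $2\sigma^2$. On the other hand,

$$\|\zeta\|^2_{H^1(\Omega)}\le CH^2\sigma^{n-2-2\beta},$$

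and the exponent is positive because $(n-2)q>n$. We fix $\sigma$ so small that $2\sigma^2<T$ and $\|\zeta\|_{H^1(\Omega)}\le T^{n/4}/2$.

*Step 2: a bound for the surviving solutions.* The Neumann semigroup is contractive in $H^1(\Omega)$. By (2.1) and (2.2), $\|Gh(t)\|_{H^1(\Omega)}\le Ct^{1/4}\|h\|_{L^\infty}$. Using Lemma 2.2(i), we can therefore choose $t_0\in(0,T/4]$ such that all $z_{\theta,v}$ exist on $[0,t_0]$ and

$$\|z_{\theta,v}(t_0)-1\|_{H^1(\Omega)}\le T^{n/4}.$$

Put $t_1=T$ if $q=2$, and $t_1=t_0/2$ otherwise. Let $\bar v=\chi_{(0,t_1)}$. We claim that

$$z_{\theta,v}(T)\le\Lambda\qquad\text{whenever }0\le v\le\bar v\text{ and }z_{\theta,v}\text{ survives.} \tag{6.6}$$

By density and Lemma 2.2(ii), we may assume that $v$ is smooth and vanishes near $t_0$. The solutions $z_{s\theta,sv}$, $0\le s\le1$, survive by Lemma 2.2(iii). Their maxima at time $T$ depend continuously on $s$. For $s=0$ and small $T$ the maximum is at most $2\le\Lambda$. By Lemma 6.2 it never lies in $(\Lambda/2,\Lambda]$. This proves (6.6).

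*Step 3: the initial value.* By Lemma 2.2 and Step 1, the parameters $\theta$ for which $z_{\theta,0}$ survives form an interval $[0,\theta^*)$ with $0<\theta^*\le1$. On $\overline\Omega$ we have

$$z_{\theta^*,\bar v}(t_0)-z_{\theta^*,0}(t_0)\ge(G\bar v)(t_0)>0 .$$

Hence $z_{\theta,\bar v}(t_0)\ge z_{\theta^*,0}(t_0)$ for some $\theta<\theta^*$. By comparison, $z_{\theta,\bar v}$ does not survive. For $y_0=-1-\theta\zeta$, the control $u_b$ is therefore feasible and $u_a$ is not.

*Step 4: the target.* Put $y_T=-(\Lambda+\lambda+1)$. Let $u=-v$ be feasible. Then $h=\bar v-v$ is nonnegative and not zero. The derivative $w$ of $z$ in the direction $h$ is nonnegative and satisfies $\partial_nw=qz^{q-1}w+h$. Thus $\int_\Omega w(T)\,dx\ge\int_\Sigma h\,dS\,dt$. By (6.6),

$$J'(u)(u_a-u)=\int_\Omega(z(T)+y_T)\,w(T)\,dx+\lambda\int_\Sigma vh\,dS\,dt\le-\int_\Sigma h\,dS\,dt<0 .$$

So $u$ is not stationary. □

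## 7 The test nonlinearity $b(y)=-y^2$

For $q=2$, both theorems apply with constant control bounds, as used in [10].

**Corollary 7.1** *Let $b(y)=-y^2$. If $n\le3$, every feasible problem (1.1)–(1.3) has an optimal control. If $n\ge5$ and $\lambda\ge0$, there is a feasible problem on the unit ball, with $-1\le u\le0$, smooth $y_0$ and constant $y_T$, whose first order optimality system has no solution with state in $Y$.*

In the second case, Lagrange–Newton iterates computed over $U_{ad}$ cannot converge in $C(\overline Q)^2\times L^\infty(\Sigma)$ from any starting point, since a limit would solve the optimality system.

The test example of [10] has $\Omega=(0,1)$, an insulated left end, $y_0=0$, $|u|\le1$ and $T=1.58$. Blow-up does occur there. For $u\equiv-1$, the function $z=-y$ is nonnegative and nondecreasing in $x$. Its mean value $z_m$ therefore satisfies

$$z_m'=1+z(t,1)^2\ge1+z_m^2,\qquad z_m(0)=0 .$$

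So the state ceases to exist no later than $\pi/2<T$. On the other hand, $u\equiv0$ is feasible. By reflection, the example becomes problem (1.1)–(1.3) on $(-1,1)$ restricted to even controls. The descent path in the proof of Theorem 5.1 preserves this symmetry. Hence the example has an optimal control without any change of $b$.

Two questions remain open. The first is the critical case $(n-2)q=n$, which for $b(y)=-y^2$ is $n=4$. The second is whether Theorem 6.1 holds with constant control bounds for $q\neq2$.
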